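# A Converse Theorem for Separable Lyapunov Functions of Monotone Systems on Boxes, with Bounds Independent of Network Size

Claude

*Autonomous unpublished manuscript*

## Abstract

A Lyapunov function is sum-separable if it is a sum of terms that each involve one state variable. It has been asked whether every asymptotically stable monotone system on a compact invariant domain has such a function. We prove that this is true when the domain is a box, and we derive it from a stronger fact. Consider a locally Lipschitz monotone system and a compact box that contains an equilibrium and lies in its domain of attraction. Then there are convex, positive definite $C^1$ functions $V_i(x_i)$ that obey a *linear* differential inequality on the box. The matrix of the inequality is a matrix of Lipschitz constants of the system minus an arbitrarily large multiple of the identity. The bounds on the $V_i$ depend on this multiple, the size of the box, the row sums of the Lipschitz matrix and a rate of convergence in the maximum norm, but not on the number of states. For globally Lipschitz, globally exponentially stable systems the construction is global, and $V_i$ is comparable to $|x_i|^p$ with $p$ again independent of the number of states. We also treat sets that are not boxes, for an equilibrium at the corner of the positive orthant. In the plane, every compact subset of the domain of attraction carries a sum-separable Lyapunov function. In each higher dimension this can fail on a compact invariant set.

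## 1 Introduction

A dynamical system is *monotone* if its flow preserves the componentwise order of states [19]. For linear monotone systems, asymptotic stability is equivalent to the existence of a Lyapunov function that is a sum of functions of single coordinates, and also to the existence of one that is a maximum of such functions [16]. These *sum-separable* and *max-separable* functions make the analysis of large networks tractable, and much work has sought their nonlinear counterparts.

For max-separable functions a converse theorem is available. Dirr, Ito, Rantzer and Rüffer [6] constructed them on compact sets for globally asymptotically stable monotone systems, and Feyzmahdavian, Besselink and Johansson [7] related them to paths along which the vector field is negative. It is also shown in [6] that on an unbounded domain neither type of function need exist.

Sum-separable functions have been obtained under additional hypotheses. These include small-gain conditions [4, 6, 9, 17] and contraction conditions [3, 11, 12, 14]. Coogan [3, Section 10] singled out the remaining problem: does a compact invariance condition on the domain of a stable monotone system suffice for a sum-separable Lyapunov function?

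In this paper, we answer this question. The answer is yes for boxes, in every dimension and with no assumption of contraction or hyperbolicity. For general compact invariant subsets of the domain of attraction of the origin in the positive orthant, the answer is yes in the plane and no in dimension three and higher.

Existence in each fixed dimension does not by itself make separable functions a scalable tool, since their quality could deteriorate as the network grows. Our main theorem rules this out. It produces functions $V_i$ with

$$\frac{d}{dt}V_i(x_i)\le-\gamma V_i(x_i)+\sum_j a_{ij}V_j(x_j),$$

where $a_{ij}$ is a Lipschitz constant of the $i$th equation in the $j$th variable and $\gamma$ is as large as we wish. The bounds on the $V_i$ do not involve the number of states. This inequality is the hypothesis of the classical method of vector Lyapunov functions with a linear comparison system [1, 2, 18]. Thus, for monotone systems on boxes, that method is necessary as well as sufficient, and one family $V_i$ gives both a sum-separable and a max-separable function.

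Two ideas in the proof come from earlier work. One is to describe stability through a shrinking family of boxes [5, 6, 7]. The other is to let outer levels dominate inner ones by steep reweighting, as in the change of supply rates [20] and in sum-type small-gain constructions [9, 17]. Making the largest term of a sum dominate all the others introduces a dependence on the dimension. We avoid this with an estimate for quadratic hinge functions that involves only one node and its neighbors, and we do not need a continuous path of decay.

Section 2 fixes notation and Section 3 states the standing assumptions. The main results appear in Section 4. Section 5 develops the construction and Section 6 completes the proofs. Section 7 turns the construction into a distributed algorithm. Applications follow in Section 8, a discussion in Section 9, and conclusions in Section 10.

## 2 Preliminaries

Inequalities between vectors are componentwise, $\mathbf 1$ is the vector of ones, and $\mathbf 1_I$ is the indicator vector of $I\subseteq\{1,\dots,n\}$. We write $s^+=\max\{s,0\}$, and $|\cdot|_1$, $|\cdot|_\infty$ for the $\ell_1$ and $\ell_\infty$ norms.

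A set $K=K_1\times\dots\times K_n$ is *rectangular* if each $K_i$ is a closed interval, possibly unbounded. A *box* is a compact rectangular set $[b^-,b^+]=\{x:b^-\le x\le b^+\}$. A set $K\subseteq\mathbb R^n_{\ge0}$ is a *lower set* if $x\in K$ and $0\le y\le x$ imply $y\in K$. A function is of *class $\mathcal K$* if it is continuous, strictly increasing and zero at zero.

## 3 Problem Setup

Consider

$$\dot x=f(x),\qquad x\in\mathcal X,\tag{1}$$

where $\mathcal X\subseteq\mathbb R^n$ is rectangular with nonempty interior and $f$ is locally Lipschitz. We assume that $\mathcal X$ is forward invariant and that the solution $\phi(t,x)$ exists for all $t\ge0$. The equilibrium of interest is placed at the origin, so $0\in\mathcal X$ and $f(0)=0$. Its *domain of attraction* is the set of $x$ with $\phi(t,x)\to0$.

Throughout, (1) is monotone. That is, it satisfies the Kamke condition

$$x\le y,\quad x_i=y_i\quad\Longrightarrow\quad f_i(x)\le f_i(y).\tag{2}$$

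We use two standard consequences [19, Chapter 3]: $x\le y$ implies $\phi(t,x)\le\phi(t,y)$, and $f(x)\ge0$ implies $\phi(t,x)\ge x$, for all $t\ge0$.

**Definition 1.** Let $0\in K\subseteq\mathcal X$, and let $V:K\to\mathbb R$ be continuous, zero at the origin and positive elsewhere. It is a *weak Lyapunov function on $K$* if it is nonincreasing along trajectories in $K$. It is a *strict Lyapunov function on $K$* if it is $C^1$ and $\nabla V(x)\cdot f(x)<0$ on $K\setminus\{0\}$. It is *sum-separable* if $V(x)=\sum_iV_i(x_i)$.

**Definition 2.** A nonnegative matrix $A=(a_{ij})$ is a *Lipschitz matrix* for $f$ on $K$ if

$$|f_i(x)-f_i(y)|\le\sum_ja_{ij}|x_j-y_j|\qquad\text{for all }x,y\in K\text{ and all }i.$$

We let $L>0$ denote a bound on its row sums and $L'$ a bound on its column sums.

Every box in $\mathcal X$ has a Lipschitz matrix. For networks with bounded degrees and uniformly bounded partial derivatives, $L$ and $L'$ do not grow with $n$.

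## 4 Main Results

**Theorem 1.** *Let $K=[b^-,b^+]$ be a box with $0\in K\subseteq\mathcal X\cap[-R,R]^n$, and let $A$ be a Lipschitz matrix on $K$ with row sums at most $L$. Suppose that*

$$|\phi(t,b^\pm)|_\infty\le\sigma(t)\quad\text{for all }t\ge0,\qquad\text{where }\sigma(t)\to0\text{ as }t\to\infty.$$

*Then for every $\gamma>0$ there are convex $C^1$ functions $V_i:\mathbb R\to\mathbb R_{\ge0}$ such that*

$$V_i'(x_i)f_i(x)\le-\gamma V_i(x_i)+\sum_ja_{ij}V_j(x_j)\qquad\text{for all }x\in K\text{ and all }i,\tag{3}$$

*and*

$$\alpha(|s|)\le V_i(s)\le2s^2\qquad\text{for all }s\in K_i\text{ and all }i.\tag{4}$$

*Here $\alpha$ is a class $\mathcal K$ function on $[0,R]$ that depends only on $R$, $L$, $\gamma$ and $\sigma$.*

The hypothesis on the two corners holds for some $\sigma$ exactly when $K$ lies in the domain of attraction. The box need not be invariant.

Along trajectories in $K$, inequality (3) gives

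$$\frac d{dt}\sum_iV_i(x_i)\le-(\gamma-L')\sum_iV_i(x_i),\qquad D^+\max_iV_i(x_i)\le-(\gamma-L)\max_iV_i(x_i),\tag{5}$$

where $D^+$ is the upper right Dini derivative. Taking $\gamma>L'$ answers the question of [3] for boxes.

**Corollary 1.** *Every box that contains the origin and lies in its domain of attraction carries a convex, strict, sum-separable Lyapunov function. In particular:*

1. *If the origin is globally asymptotically stable, such a function exists on every compact subset of $\mathcal X$ containing the origin.*
2. *If $\mathcal X$ is a box, the origin is globally asymptotically stable if and only if such a function exists on $\mathcal X$.*

The uniformity in Theorem 1 is also reversible. If $K=\mathcal X$ and $\gamma>L$, then (4) and (5) give

$$\alpha(|\phi(t,x)|_\infty)\le2e^{-(\gamma-L)t}|x|_\infty^2 .$$

Hence a family of networks on invariant boxes, with common $R$ and $L$, converges uniformly in the maximum norm if and only if it admits (3) and (4) with a common $\gamma>L$ and a common $\alpha$.

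Under exponential stability the domain may be unbounded and the bounds become power laws.

**Theorem 2.** *Let $A$ be a Lipschitz matrix on all of $\mathcal X$ with row sums at most $L$. Suppose that, for some $M\ge1$ and $\lambda>0$,*

$$|\phi(t,x)|_\infty\le Me^{-\lambda t}|x|_\infty\qquad\text{for all }x\in\mathcal X,\ t\ge0.$$

*Given $\gamma>0$, put*

$$T=\lambda^{-1}\ln(4M),\qquad Q=e^{LT},\qquad N=\lceil8(4L+2\gamma)TQ\rceil,\qquad p=2N+2.$$

*Then there are convex $C^1$ functions $V_i$ that satisfy (3) on $\mathcal X$ and, for all $s\in\mathcal X_i$,*

$$(|s|/4)^p\le V_i(s)\le(11Q|s|)^p,\qquad|V_i'(s)|\le(11Q)^p|s|^{p-1}.\tag{6}$$

Conversely, (3) and (6) with $\gamma>L$ imply exponential stability in the maximum norm, with overshoot $44Q$ and rate $(\gamma-L)/p$.

**Remark 1.** Column sums enter only through the unweighted sum in (5). The vector $w^T=\mathbf 1^T(I-A/(2L))^{-1}$ satisfies $w\ge\mathbf 1$ and $w^TA\le2Lw^T$. Thus $\sum_iw_iV_i(x_i)$ decays at rate $\gamma-2L$ whatever the column sums are.

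The state sum-separable functions of [3, Theorem 1] have the form

$$V(x)=\sum_i\Big|\int_0^{x_i}\theta_i(s)\,ds\Big|,\qquad\theta_i>0,\tag{7}$$

where the weights $\theta_i$ satisfy a contraction condition. Once that condition is dropped, the form (7) is complete for hyperbolic equilibria on boxes, even with polynomial weights.

**Corollary 2.** *Let $K$ be as in Theorem 1 and let $f$ be $C^1$. Let $\lambda>0$ be such that every eigenvalue of $J=\frac{\partial f}{\partial x}(0)$ has real part less than $-\lambda$. Then there are polynomials $\theta_i$, positive on $K_i$, for which the one-sided derivative of (7) in the direction $f(x)$ is at most $-\lambda V(x)$ at every $x\in K$.*

Finally, a compact subset of the domain of attraction need not be contained in any box within that domain. For such sets the answer depends on the dimension.

**Theorem 3.** *Let $\mathcal X\subseteq\mathbb R^n_{\ge0}$.*

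1. *If $n=2$, every compact subset of the domain of attraction that contains the origin carries a strict sum-separable Lyapunov function.*
2. *For every $n\ge3$, there is a smooth monotone system on $\mathbb R^n_{\ge0}$, with a locally exponentially stable origin, that has the following property. Some compact, forward invariant lower set with nonempty interior lies in the domain of attraction and carries no weak sum-separable Lyapunov function.*

## 5 Shrinking boxes and hinge functions

In this section $K$ is any rectangular set with $0\in K\subseteq\mathcal X$, and $A$ is a Lipschitz matrix on $K$ with row sums at most $L$. Fix $\gamma>0$ and put

$$\Gamma=4L+2\gamma.$$

We construct the parts of the $V_i$ that correspond to positive arguments.

**Lemma 1.** *For $x,y\in K$,*

$$f_i(x)-f_i(y)\le a_{ii}|x_i-y_i|+\sum_{j\ne i}a_{ij}(x_j-y_j)^+.\tag{8}$$

*In particular, $f_i(y)\ge-Ly_i$ for all $y\in K$ with $y\ge0$.*

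*Proof.* Let $\tilde x_i=x_i$ and $\tilde x_j=\max\{x_j,y_j\}$ for $j\ne i$. Then $\tilde x\in K$, and $f_i(x)\le f_i(\tilde x)$ by (2). The Lipschitz bound for $\tilde x$ and $y$ gives (8). The last assertion is the case $x=0$. ∎

**Definition 3.** A *step* of size $\delta>0$ from a point $y\in K$, $y\ge0$, ends at

$$z=y-\delta\mathbf 1_I,\qquad I=\{i:f_i(y)\le-\Gamma\delta\}.\tag{9}$$

The nodes in $I$ are said to *move*. Let $q(r)$ be the largest point of $K\cap[-r,r]^n$. A *sweep at radius $r$* is a finite nonempty sequence of steps of a common size. The first starts at $q(r)$, and each later one starts where the previous one ended. The sweep is *successful* if its final point is at most $(r/2)\mathbf 1$.

By Lemma 1, a moving node has $y_i\ge\Gamma\delta/L\ge4\delta$. Therefore

$$z_i\ge\frac{3\Gamma\delta}{4L}\qquad(i\in I).\tag{10}$$

In particular $0\le z\le y$ and $z\in K$, so sweeps are well defined.

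The next lemma bounds the number of steps needed, independently of $n$.

**Lemma 2.** *Let $T>0$ satisfy $|\phi(T,q(r))|_\infty\le r/4$. Then the sweep at radius $r$ with step size $\delta$ and $N$ steps, where*

$$\delta=\frac{Lre^{-LT}}{8\Gamma},\qquad N=\lceil8\Gamma Te^{LT}\rceil,\tag{11}$$

*is successful.*

*Proof.* Give each step the duration $T/N$ and interpolate linearly. This yields a curve $\zeta:[0,T]\to[0,q(r)]$. We first show that

$$\dot\zeta\le f(\zeta)+2\Gamma\delta\mathbf 1\quad\text{almost everywhere.}\tag{12}$$

Consider a step that starts at $y$. If node $i$ moves, then

$$\dot\zeta_i=-N\delta/T\le-Lr\le f_i(\zeta)$$

by (11) and Lemma 1. If it does not move, then $f_i(y)>-\Gamma\delta$ and $|\zeta-y|_\infty\le\delta$. Hence

$$\dot\zeta_i=0\le f_i(\zeta)+(\Gamma+L)\delta.$$

This proves (12).

Let $x(t)=\phi(t,q(r))\ge0$. This trajectory may leave $K$, so introduce $\hat x(t)=\min\{x(t),q(r)\}\in K$. Since $\zeta\le q(r)$, we have $(\zeta_j-x_j)^+=(\zeta_j-\hat x_j)^+$ for all $j$.

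Put $d(t)=\max_j(\zeta_j-x_j)^+$, a Lipschitz function with $d(0)=0$. If $d(t)>0$ and $i$ attains the maximum, then $\hat x_i=x_i$ and $\hat x\le x$. By (2), $f_i(\hat x)\le f_i(x)$. At almost every such time, (12) and (8) therefore give

$$\dot d\le f_i(\zeta)-f_i(\hat x)+2\Gamma\delta\le Ld+2\Gamma\delta.$$

Also $\dot d=0$ almost everywhere on $\{d=0\}$. By Gronwall's inequality,

$$d(T)\le2\Gamma\delta e^{LT}/L=r/4.$$

Hence $\zeta(T)\le x(T)+(r/4)\mathbf 1\le(r/2)\mathbf 1$. ∎

To each move we attach a squared hinge function. It decays quickly unless the node or one of its neighbors lies above the point from which the step started.

**Lemma 3.** *Consider a step from $y$ to $z$ in which node $i$ moves. For $x\in K$, put $u=(x_i-z_i)^+$ and $e_j=(x_j-y_j)^+$. Then*

$$2uf_i(x)\le-(\Gamma-2L)u^2+(\Gamma-L)e_i^2+\sum_ja_{ij}e_j^2.\tag{13}$$

*Proof.* The claim is clear if $u=0$. If $u>0$, then $|x_i-y_i|\le\delta+e_i$ and $u\le\delta+e_i$. By (8) and (9),

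$$f_i(x)\le-(\Gamma-L)\delta+\sum_ja_{ij}e_j\le-(\Gamma-L)(u-e_i)+\sum_ja_{ij}e_j.$$

Multiply by $2u$. Then use $2ue_j\le u^2+e_j^2$ for each $j$, together with $\sum_ja_{ij}\le L$. ∎

The positive terms in (13) are bounded by hinges from *earlier* steps. Geometrically decreasing weights therefore absorb them.

To make this precise, let $r_m=2^{-m}R$, and suppose a successful sweep with $N_m$ steps is given at each radius $r_m$. We allow two situations:

- **(a)** $K\subseteq[-R,R]^n$, and $m$ runs through $0,1,2,\dots$ or a finite initial segment of it.
- **(b)** $m$ runs through $\mathbb Z$, and the step size is a fixed multiple of $r_m$.

Number all steps consecutively by $k$, so that sweep $m$ consists of the steps $k_m\le k<k_{m+1}$. Here $k_0=0$ and $k_{m+1}=k_m+N_m$. Let step $k$ go from $y^k$ to $z^k$, with moving set $I_k$. Define

$$V_i^+(s)=\sum_{k:\ i\in I_k}4^{-k}\big((s-z_i^k)^+\big)^2.\tag{14}$$

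**Proposition 1.** *In either situation, the functions $V_i^+$ are convex and $C^1$, vanish for $s\le0$, and satisfy (3) on $K$. For each sweep $m$,*

$$V_i^+(s)\ge4^{-k_{m+1}}(s-r_m/2)^2\qquad\text{if }s\in K_i\text{ and }s>r_m/2.\tag{15}$$

*Proof.* In situation (b), estimate (10) shows that only finitely many terms with $k<0$ are nonzero on any bounded interval. In both situations, the series (14) and its termwise derivative thus converge locally uniformly. This gives convexity and continuous differentiability. The functions vanish for $s\le0$ because all the knots $z_i^k$ are positive.

We use the following observation twice.

> $(*)$ If $K_j$ contains a point greater than $r_m/2$, then sweep $m$ contains a step $l$ with $j\in I_l$ and $z_j^l\le r_m/2$.

Indeed, node $j$ starts that sweep above $r_m/2$ and ends it at or below $r_m/2$, so its last move has this property. Inequality (15) follows at once.

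Next we claim that, for every step $k$, node $j$ and $s\in K_j$,

$$\big((s-y_j^k)^+\big)^2\le\sum_{l<k:\ j\in I_l}\big((s-z_j^l)^+\big)^2.\tag{16}$$

We may assume $s>y_j^k$. Let step $k$ belong to sweep $m$. If node $j$ moved earlier in this sweep, its most recent move ended at $y_j^k$, and (16) holds. Otherwise $y_j^k=q_j(r_m)<s$, which forces $y_j^k=r_m$. Then $K\not\subseteq[-r_m,r_m]^n$, so sweep $m-1$ exists. Applying $(*)$ to that sweep gives $l<k$ with $j\in I_l$ and $z_j^l\le r_m=y_j^k$. This proves (16).

Fix $x\in K$ and put $e_j^k=(x_j-y_j^k)^+$. Since $\sum_{k>l}4^{-k}\le4^{-l}/3$, inequality (16) yields

$$\sum_k4^{-k}(e_j^k)^2\le\tfrac13V_j^+(x_j).$$

Multiply (13) by $4^{-k}$ and sum over the steps in which node $i$ moves. We obtain

$$(V_i^+)'(x_i)f_i(x)\le-\Big(\Gamma-2L-\frac{\Gamma-L}3\Big)V_i^+(x_i)+\frac13\sum_ja_{ij}V_j^+(x_j).$$

The coefficient in parentheses equals $L+4\gamma/3\ge\gamma$. This proves (3). ∎

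## 6 Proof of main results

The reflected field $x\mapsto-f(-x)$ is monotone on $-\mathcal X$ and has the Lipschitz matrix $A$ on $-K$. Given successful sweeps for it, let $\tilde V_i^+$ be the functions (14), and put

$$V_i(s)=V_i^+(s)+\tilde V_i^+(-s).\tag{17}$$

Inequality (3) is linear in the family $(V_i)$, so it holds for (17). At each $s$, at most one summand is nonzero. By symmetry, it suffices to construct the sweeps for $f$ and to verify the bounds for $s>0$.

**Proof of Theorem 1.** For $m\ge0$, choose $T_m>0$ with $\sigma(T_m)\le r_m/4$. By monotonicity,

$$0\le\phi(T_m,q(r_m))\le\phi(T_m,b^+).$$

Lemma 2 therefore provides a successful sweep at radius $r_m$ with $N_m=\lceil8\Gamma T_me^{LT_m}\rceil$ steps. Proposition 1 in situation (a) gives (3). Also,

$$V_i^+(s)\le s^2\sum_{k\ge0}4^{-k}\le2s^2.$$

For $0<s\le R$, let $m(s)\ge0$ be determined by $r_{m(s)}\le s<2r_{m(s)}$. By (15), for $s\in K_i$,

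$$V_i^+(s)\ge h(s):=4^{-k_{m(s)+1}}s^2/4.$$

The function $h$ is positive and nondecreasing, and it depends only on $R,L,\gamma,\sigma$. Thus $\alpha(s)=R^{-1}\int_0^sh(\tau)\,d\tau$ is of class $\mathcal K$ and satisfies $\alpha\le h$. This proves (4). ∎

**Proof of Corollary 1.** Apply Theorem 1 with $\gamma>L'$ and use (5). Every compact subset of $\mathcal X$ lies in a box in $\mathcal X$, which gives part 1. The converse implication in part 2 is Lyapunov's theorem on a compact invariant set. ∎

**Proof of Theorem 2.** Take $K=\mathcal X$ and $r_m=2^{-m}$ for $m\in\mathbb Z$. Since $Me^{-\lambda T}=1/4$, Lemma 2 applies at every radius with the same $T$ and $N$, and the step size is proportional to $r_m$. Proposition 1 in situation (b) gives (3). Moreover $k_m=mN$, so

$$4^{-k_m}=r_m^{p-2}.$$

Let $s\in\mathcal X_i$ be positive, and choose $m$ with $r_m\le s<2r_m$. By (15),

$$V_i^+(s)\ge(r_m/2)^{p-2}s^2/4\ge(s/4)^p.$$

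By (10) and (11), every knot produced in a sweep of radius $r$ is at least $3r/(32Q)\ge r/(11Q)$. Only sweeps with radius less than $11Qs$ therefore contribute to $V_i^+(s)$. Their weights $4^{-k}$ sum to at most $\frac43(11Qs)^{p-2}$. Hence

$$V_i^+(s)\le\tfrac43(11Q)^{p-2}s^p,\qquad0\le(V_i^+)'(s)\le\tfrac83(11Q)^{p-2}s^{p-1}.$$

These bounds imply (6). ∎

**Proof of Corollary 2.** Write $DV(x)$ for the one-sided derivative of $V$ in the direction $f(x)$. The matrix $J+\lambda I$ is Metzler and Hurwitz, so there is $v>0$ with $v^T(J+\lambda I)<0$ [16]. Put $V^0(x)=\sum_iv_i|x_i|$. Since $f(x)=Jx+o(|x|_1)$ and $J$ is Metzler,

$$DV^0(x)+\lambda V^0(x)\le\sum_j\big(v^T(J+\lambda I)\big)_j|x_j|+o(|x|_1).$$

Thus $DV^0+\lambda V^0\le-c|x|_1$ near the origin, for some $c>0$.

Let $W=\sum_iW_i$ be given by Theorem 1 with $\gamma=L'+\lambda+1$. Then $DW+\lambda W\le-W$ on $K$. Outside a neighborhood of the origin, $W$ is bounded below by a positive constant, and $DV^0+\lambda V^0$ is bounded above. For small $\epsilon>0$, the function $V=W+\epsilon V^0$ therefore satisfies

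$$DV+\lambda V\le-c'|x|_1\quad\text{on }K$$

with some $c'>0$. It has the form (7) with the continuous positive weights $\theta_i=|W_i'|+\epsilon v_i$.

Changing each weight by at most $\eta$ on $K_i$, while keeping it positive, changes $DV+\lambda V$ by at most

$$\eta\big(|f(x)|_1+\lambda|x|_1\big)\le\eta(L'+\lambda)|x|_1.$$

The Weierstrass approximation theorem now gives the required polynomials. ∎

**Proof of Theorem 3, part 1.** Let $K$ be the given compact set. By monotonicity, the domain of attraction is a lower set. We may therefore replace $K$ by the compact lower set that it generates.

Let $\Theta$ be the set of pairs $\theta=(\theta_1,\theta_2)$ of continuous nonnegative functions on the coordinate projections of $K$ such that $\theta_i(0)=0$ and

$$G_\theta(x):=\theta_1(x_1)f_1(x)+\theta_2(x_2)f_2(x)\le0\quad\text{on }K.$$

This is a convex cone, closed under uniform limits. The sets $\{G_\theta<0\}$ are open in $K$, so countably many of them cover their union. A uniformly convergent positive combination of the corresponding pairs gives $\theta\in\Theta$ whose zero set

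$$S=\{x\in K:G_\theta(x)=0\}$$

is contained in the zero set of every other member of $\Theta$. We show that $S=\{0\}$.

Suppose not, and let $P\ne0$ maximize $x_1+x_2$ on the compact set $S$. Since $\phi(t,P)\to0$, we cannot have $f(P)\ge0$. So $f_i(P)<0$ for some $i$. By (2) and $f(0)=0$, this forces $P_i>0$.

Every $x\in S$ with $x_i=P_i$ satisfies $x\le P$; this is where $n=2$ is used. By (2), $f_i(x)<0$ at all such points. By compactness, there is a closed interval $H$ of positive length, centered at $P_i$ and not containing $0$, such that $f_i<0$ on $S\cap\{x_i\in H\}$.

The compact set

$$Z=\{x\in K:x_i\in H,\ f_i(x)\ge0\}$$

is disjoint from $S$. Hence $G_\theta\le-c$ on $Z$ for some $c>0$. Choose a continuous $\chi\ge0$ supported in $H$ with $\chi(P_i)>0$, and add $\epsilon\chi$ to $\theta_i$. This changes $G_\theta$ by $\epsilon\chi(x_i)f_i(x)$. The change is nonpositive outside $Z$, and it is less than $c$ on $Z$ when $\epsilon$ is small. The new pair belongs to $\Theta$ and makes $G$ negative at $P$. This contradicts the minimality of $S$.

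Thus $G_\theta<0$ on $K\setminus\{0\}$. Evaluating $G_\theta$ on the coordinate axes shows that $\theta_i(s)>0$ for $s>0$. Hence $V(x)=\sum_i\int_0^{x_i}\theta_i(s)\,ds$ is a strict Lyapunov function on $K$. ∎

**Proof of Theorem 3, part 2.** Let $g$ be smooth, bounded and nondecreasing, with $g(s)=s$ on $[0,8]$. On $\mathbb R^3_{\ge0}$ consider

$$\dot x_1=x_1(g(x_3)-1),\qquad\dot x_2=x_2(g(x_1)-1),\qquad\dot x_3=x_3(g(x_2)-1).\tag{18}$$

This system is monotone, forward complete and invariant under cyclic shifts of the coordinates. Its Jacobian at the origin is $-I$.

If $x_3(0)=0$, then $x_3\equiv0$ and $x_1(t)=x_1(0)e^{-t}$, and consequently $x_2(t)\to0$. The domain of attraction is relatively open, so it contains $(8,1,\epsilon_0)$ for some $\epsilon_0>0$. Let $K$ be the lower set generated by the forward orbits of this point and of its two cyclic shifts. These orbits converge to the origin, so $K$ is compact. It has nonempty interior and is cyclically symmetric. By monotonicity, it is forward invariant and lies in the domain of attraction.

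Suppose $\sum_iV_i(x_i)$ is a weak Lyapunov function on $K$, normalized so that $V_i(0)=0$. Put $U=V_1+V_2+V_3$. Summing over cyclic shifts shows that $U(x_1)+U(x_2)+U(x_3)$ is also a weak Lyapunov function. The trajectories $(se^{-t},0,0)$ show that $U$ is nondecreasing. It is continuous, with $U(0)=0$ and $U(s)>0$ for $s>0$.

Now start at $(8,1,\epsilon)\in K$, where $0<\epsilon\le\epsilon_0$. For $0\le t\le\ln2$ we have $x_1(t)\ge8e^{-t}\ge4$, and hence $x_2(t)\ge e^{3t}$. Therefore $x_2(\ln2)\ge8$ and

$$x_3(\ln2)\ge\epsilon\exp\int_0^{\ln2}(e^{3t}-1)\,dt=\tfrac12e^{7/3}\epsilon\ge2\epsilon.$$

It follows that

$$U(8)+U(1)+U(\epsilon)\ge U(4)+U(8)+U(2\epsilon).$$

Since $U(4)\ge U(1)$, we get $U(2\epsilon)\le U(\epsilon)$. Iterating gives $U(\epsilon_0)\le U(2^{-k}\epsilon_0)\to0$, a contradiction.

For $n>3$, append the equations $\dot x_j=-x_j$ and use the set $K\times[0,1]^{n-3}$. A weak sum-separable Lyapunov function there would restrict to one on $K\times\{0\}$. ∎

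## 7 An algorithm for computing the functions $V_i$

The construction of Section 5 requires no optimization. Given a box $K\subseteq[-R,R]^n$, a number $\gamma>L$ and an accuracy $\epsilon\in(0,R)$, put $\bar m=\lceil\log_2(R/\epsilon)\rceil$. For $m=0,\dots,\bar m-1$, each node $i$ does the following.

1. Set $y_i=q_i(r_m)$.
2. In each of $N_m$ synchronous rounds, read the neighbors' values and evaluate $f_i(y)$. If $f_i(y)\le-\Gamma\delta_m$, decrease $y_i$ by $\delta_m$ and add $4^{-k}((s-y_i)^+)^2$ to $V_i^+(s)$. Here $k$ counts all rounds so far, starting from zero.
3. Check that $y_i\le r_m/2$.

The same is done for the reflected system, and the results are combined as in (17).

**Proposition 2.** *If all checks succeed, whatever $\delta_m$ and $N_m$ were used, the resulting quadratic splines satisfy (3) on $K$. Moreover $V_i(s)>0$ for all $s\in K_i$ with $|s|>\epsilon$. Consequently, every trajectory that stays in $K$ satisfies $\limsup_{t\to\infty}|x(t)|_\infty\le\epsilon$.*

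*Under the hypotheses of Theorem 1, the choice (11) with $T=T_m$ makes all checks succeed. Under those of Theorem 2, a total of $2N\bar m$ rounds suffices.*

*Proof.* Inequality (3) and positivity follow from Proposition 1 in situation (a), with (15) applied to the last sweep. By (5), each $V_i(x_i(t))$ tends to zero, which gives the asymptotic bound. The remaining claims follow from Lemma 2. ∎

Each round evaluates each $f_i$ once, and the number of rounds does not depend on $n$. For fixed $R$, $\epsilon$, $\gamma$, $L$ and convergence data, the number of evaluations is therefore linear in $n$.

## 8 Applications

**Example 1 (A system outside the contraction conditions).** Consider

$$\dot x_1=-x_1(2+\sin x_1)+x_2/2,\qquad\dot x_2=-x_2$$

on the invariant box $[0,4\pi]^2$. It is exponentially stable, because $\dot x_1\le-x_1+x_2/2$.

At $(\pi,4\pi)$ we have $f_1=0$ and $\partial f_1/\partial x_1=\pi-2>0$. The derivative of the weight then drops out of the first component of the conditions in [3, Theorems 1 and 2], and the remaining terms have a positive sum. No choice of weights satisfies either condition. Corollary 2 nevertheless provides a Lyapunov function of the form (7), with polynomial weights, for every decay rate less than $1$. ■

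**Example 2 (Disturbances in a large network).** Let the hypotheses of Theorem 2 hold with $\mathcal X=\mathbb R^n$, and consider $\dot x=f(x)+u(t)$. Take $\gamma=L'+2$. By (6) and Young's inequality,

$$|V_i'(x_i)u_i|\le V_i(x_i)+C|u_i|^p,$$

where $C$ depends only on $p$ and $Q$. Hence $V=\sum_iV_i$ satisfies $\dot V\le-V+C\sum_i|u_i|^p$. Integrating gives

$$\int_0^\infty\sum_i|x_i|^p\,dt\le(44Q)^p\sum_i|x_i(0)|^p+4^pC\int_0^\infty\sum_i|u_i|^p\,dt.$$

All constants depend only on $M,\lambda,L,L'$. Stability of the unforced network in the maximum norm thus yields a separable storage function that bounds the total response by the total disturbance, uniformly in $n$. ■

**Example 3 (Interconnected systems).** Consider subsystems with vector states $\xi_i$, not necessarily monotone. Suppose they have $C^1$ storage functions $W_i(\xi_i)\ge0$ with

$$\dot W_i\le f_i(W_1,\dots,W_n),$$

where $f$ is a locally Lipschitz, globally asymptotically stable monotone comparison system on $\mathbb R^n_{\ge0}$. Fix any box $K=[0,b]$ and apply Theorem 1. Since $V_i'\ge0$ on $K_i$, the rescaled functions $U_i=V_i\circ W_i$ satisfy

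$$\dot U_i\le-\gamma U_i+\sum_ja_{ij}U_j\qquad\text{while }W\in K.$$

For $\gamma>L'$, the sum $\sum_iU_i$ therefore decays exponentially in this region. ■

## 9 Discussion

### 9.1 Relationship to small-gain conditions and changes of coordinates

Sum-type constructions for interconnected systems are simplest when the supply rates are linear in suitable functions of the storage. This case is treated in [4] and revisited in [3, Section 10.1], and linear gains also underlie the sum-type theorem for infinite networks in [13]. Example 3 shows that, on bounded sets, every locally Lipschitz, globally asymptotically stable monotone comparison system reduces to this case after each storage function is rescaled.

Grüne, Sontag and Wirth [8] showed that, outside certain dimensions, a nonlinear change of coordinates turns asymptotic stability into exponential stability. Their transformations generally mix the state variables. Theorem 1 acts on each variable separately and keeps the sparsity pattern of $A$, at the price of giving an inequality.

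The limitations of max-separable functions for estimating domains of attraction are studied in [10]. Theorem 3 shows that in the positive quadrant sum-separable functions reach every compact part of the domain of attraction, and that this property is special to the plane. Numerical verification of monotone stability by a different route, the search for points of decay, is developed in [15].

### 9.2 The role of the hypotheses

Exponential stability in Theorem 2 cannot be replaced by global asymptotic stability, even if the power bounds are relaxed to properness. Consider

$$\dot x_1=-\frac{x_1}{1+x_1}+x_2,\qquad\dot x_2=-x_2$$

on $\mathbb R^2_{\ge0}$, a system of the kind used in [6]. It is globally Lipschitz and globally asymptotically stable. If convex, positive definite, proper functions satisfied (3) globally with $\gamma>L$, then (5) would give an invariant box $[0,b]$ with $b_2>1$. This is impossible, because $f_1(b)>0$.

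The exponent $p$ in Theorem 2 must depend on the stability margin. On a complete binary tree, let the root satisfy $\dot x=-x$, and let every other node satisfy

$$\dot x_i=-x_i+ax_{\mathrm{parent}(i)},\qquad0<a<1.$$

We may take $M=1$, $\lambda=1-a$, $L=2$ and $L'=3$ for every depth. Start with the value $1$ at the root and $0$ elsewhere. Each node at depth $k$ then has the value $e^{-t}(at)^k/k!$. Using $k!\le e\sqrt k\,(k/e)^k$, at time $t=k/a$ we get

$$\sum_i|x_i|^p\ge2^ke^{-pk(1-a)/a}(e\sqrt k)^{-p}.$$

A Lyapunov function comparable to $\sum_i|x_i|^p$, uniformly in the depth, would keep this quantity bounded in $k$. That requires

$$p\ge\frac{a\ln2}{1-a}.$$

This lower bound is linear in $L/\lambda$, whereas the exponent in Theorem 2 is exponential in $L/\lambda$. We do not know the best dependence.

## 10 Conclusions

On every box that contains the equilibrium and lies in its domain of attraction, a locally Lipschitz monotone system has separable storage functions that satisfy a stable linear differential inequality. Their bounds depend on the size of the box, local Lipschitz data, the chosen decay rate and the rate of convergence, but not on the number of states. This gives a converse theorem for sum-separable Lyapunov functions, which is global for globally Lipschitz, globally exponentially stable systems. For arbitrary compact subsets of the domain of attraction in the positive orthant, the converse holds in the plane and fails in every higher dimension.
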